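# The optimal rate of Newton methods that learn their norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized Newton methods are analyzed in a norm that is fixed in advance, and a poor choice can cost a polynomial factor in the dimension $d$. We show that the norm can be learned during the run, and we determine what this costs. For convex objectives on convex subsets of the unit cube, an ellipsoidal trust region method reaches error

$$O\big(\Lambda\sqrt{\min\{T,\log d\}}\;T^{-7/2}\big)$$

with $T$ evaluations of the gradient and Hessian. Here $\Lambda$ is the constant of the best full-matrix ellipsoidal norm in hindsight. The best earlier guarantee we know in terms of $\Lambda$ alone is $O(\Lambda T^{-2})$. We prove a matching lower bound for randomized methods on a suitable feasible set. In particular, the optimal dimension-free rate is $T^{-3}$ when the norm is unknown, against $T^{-7/2}$ when it is known. We also give a non-convex variant and a separation from all deterministic rotation-equivariant methods.

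## 1 Introduction

This paper is about the problem

$$\mathcal L^*:=\min_{w\in K}\mathcal L(w),\tag{1}$$

where $K\subset\mathbb R^d$ is a known compact convex set and $\mathcal L$ is convex and $C^2$ on a neighborhood of $K$. An oracle call at a point of $K$ returns the value, gradient and Hessian. Coordinates are scaled so that $\|x-y\|_\infty\le1$ for all $x,y\in K$. For an unconstrained problem with a known bound on each optimal weight, $K$ is a cube. Non-convex objectives are treated in Section 4.2.

Newton's method needs no norm, but trust region (TR) methods and cubic regularization do [2, 3]. Suppose that the Hessian is $1$-Lipschitz in $\|u\|_A=(u^\top Au)^{1/2}$. A method that is given $A$ attains error $O(\operatorname{diam}_A(K)^3\,T^{-7/2})$, which is optimal [4–7]. Using the Euclidean norm instead can multiply this bound by $d^{3/2}$. The right $A$ describes how the Hessian varies over the whole domain, so it is rarely available.

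Kohler, Adolphs and Lucchi [1] proposed to adapt the TR ellipsoid online, using the Adagrad and RMSProp matrices. Their ellipsoids beat spheres in experiments. Their theorem, however, passes through equivalence with the Euclidean norm and so cannot show a gain. They ask for ellipsoids that fit the landscape better, and mention higher-order derivatives as a possible source. We answer this with a method that competes with all ellipsoids at once. It rests on the following observation.

*A rejected step shows along which coordinates the trust region is too wide. Shrinking it along those coordinates alone keeps the number of rejections small for every norm in which the Hessian is Lipschitz.*

We make three contributions.

- We give a TR method that needs only $K$ and the target accuracy $\epsilon$, and makes $O(1+\min\{(\Lambda/\epsilon)^{1/3},(\log 2d)^{1/7}(\Lambda/\epsilon)^{2/7}\})$ oracle calls (Theorem 1). Its ellipsoid is diagonal, while $\Lambda$ is the best constant over full matrices.
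- We prove that this rate is minimax optimal in high dimension, including the power of the logarithm (Theorem 3).
- We carry the learning rule over to non-convex objectives (Theorem 2), and show that rotation-equivariant methods have no dimension-free rate in terms of $\Lambda$ (Proposition 1).

## 2 Related work

**First-order methods.** Adagrad competes with the best diagonal preconditioner in hindsight [8]. Accelerated versions adapt to an unknown diagonal bound on the Hessian, at a rate governed by its trace and the $\ell_\infty$ diameter [9–11]. Our benchmark is the second-order analogue of theirs. Multidimensional backtracking [12] learns per-coordinate stepsizes from rejected steps, at a cost of $\sqrt d$.

**Regularized Newton methods.** The Euclidean rate $T^{-7/2}$ is due to Monteiro and Svaiter [4], up to a logarithm removed in [5, 6]. The matching lower bound is in [7]. Parameter-free methods [5, 13, 14] adapt to scalar constants within a fixed norm. Variable metrics are usually handled by uniform spectral bounds, as in [1, 2] and, for metrics derived from curvature, in [15]. We know of no earlier second-order method whose accelerated rate is that of the best norm in hindsight.

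**Affine-invariant and non-Euclidean methods.** The Contracting Newton method [16] needs no norm and gives $O(\Lambda T^{-2})$. For Hessians that are Lipschitz in $\ell_\infty$, the rate $T^{-2}$ is optimal up to logarithms [17].

**Techniques.** Our outer loop combines the extragradient step of [4], the momentum damping of [5] and the additive slack of [18]. The multiplicative rule below is that of Ene, Nguyen and Vladu [9], and is related to width reduction [19]. Our lower bound uses a cubic chain as in [7], with flat zones against randomization as in [20]. The new ingredients are the spectral rule, the bisection that feeds it, and the construction that hides the norm.

## 3 An alternative view on rejected steps

### 3.1 Diagonal versus full ellipsoids

**Definition 1 (Best norm in hindsight).** A matrix $A\succeq0$ is *admissible* if

$$\nabla^2\mathcal L(x)-\nabla^2\mathcal L(y)\preceq\|x-y\|_A\,A\qquad\text{for all }x,y\in K.$$

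We assume that such a matrix exists, and set

$$\Lambda:=\min_{A\text{ admissible}}\ \max_{\|u\|_\infty\le1}\|u\|_A^3 .$$

On a unit cube, $\Lambda$ is exactly the smallest value of $\operatorname{diam}_A(K)^3$. If $L$ is the Euclidean Lipschitz constant of the Hessian, then $L\le\Lambda\le Ld^{3/2}$. The Euclidean analysis on the cube always pays the right-hand side.

No worst-case bound for a fixed norm can exploit $\Lambda$. A norm in which all the functions $|w_i|^3/6$ have $1$-Lipschitz Hessian must dominate $\|\cdot\|_\infty$, so the $T^{-2}$ barrier of [17] applies to it. The norm must therefore be learned. A classical inequality shows that learning a diagonal suffices.

**Lemma 1 (Diagonal norms suffice).** There is an admissible $D=\operatorname{diag}(a_1,\dots,a_d)$ whose trace $\tau$ satisfies $\tau^{3/2}\le(\pi/2)^{3/2}\Lambda\le2\Lambda$.

We fix such a $D$ for the analysis. The algorithms never see it.

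### 3.2 Two rules for reshaping the trust region

Our trust regions are induced by $B=\operatorname{diag}(b_1,\dots,b_d)$, whose entries only grow. Throughout, $\ell:=\log_2(4d)$.

The first rule raises $b_i$ in proportion to the squared length of a rejected step along coordinate $i$. It limits the total squared length of such steps in every diagonal norm.

**Lemma 2 (Multiplicative rule).** Let $B$ start at $(\beta/d)I$ and never decrease. Suppose that some of its updates have the form $b_i\leftarrow(1+u_{t,i})b_i$ with $u_t\in[0,1]^d$, and that $\operatorname{tr}B\le4\beta$ right after the last of these. Then $\sum_t\sum_ia_iu_{t,i}\le\ell\tau$.

The second rule uses an observed difference of Hessians. Its leading eigenvector puts a constant share of its weight on coordinates where $B$ is too small, so this rule loses no logarithm.

**Lemma 3 (Spectral rule).** Let $B\succ0$ be diagonal and let $E$ be symmetric with $\pm E\preceq\operatorname{diag}(c_1,\dots,c_d)$. Let $e$ be a unit eigenvector of $B^{-1/2}EB^{-1/2}$ for an eigenvalue of largest modulus $\mu>0$. Then

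$$\sum_{i:\ \mu b_i<2c_i}e_i^2\ge\frac16 .$$

## 4 Second-order trust region methods with a learned norm

### 4.1 An accelerated ellipsoidal TR framework

The radius in Algorithm 1 never changes. Only the shape does, and only after a rejection.

> **Algorithm 1: Accelerated ellipsoidal TR method**
>
> **Input:** $w_0\in K$, an integer $N\ge1$, and $\delta>0$. Set $w=v=w_0$, $W=0$, $B=(N\delta/d)I$.
>
> Repeat until $N$ iterations have been successful, then return $w$:
>
> 1. Let $n\ge1$ solve $n^3-n^2=W$. Set $y=w+(v-w)/n$ and
> $$m(s)=n^2\nabla\mathcal L(y)^\top s+\tfrac n2s^\top\nabla^2\mathcal L(y)s.$$
> 2. Minimize $m(s)+\frac12\|s\|_B^2$ subject to $v+s\in K$ and $\frac12\|s\|_B^2\le8\delta$. Let $\lambda\ge0$ be a Lagrange multiplier of the last constraint. Set $\gamma=1/(1+\lambda)$ and $z=v+s$.
> 3. Set $g=n^2\nabla\mathcal L(y+s/n)$ and $r=g-\nabla m(s)$. Let $v'$ minimize $\gamma g^\top x+\frac12\|x-v\|_B^2$ over $x\in K$, and set $q=z-v'$.
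> 4. If $r^\top q\le\delta+\frac12\|q\|_B^2$ (*successful*), set
> $$w\leftarrow\frac{Ww+\gamma n^2z}{W+\gamma n^2},\qquad W\leftarrow W+\gamma n^2,\qquad v\leftarrow v'.$$
> 5. Otherwise (*unsuccessful*), set $p=q/\max\{1,\|q\|_B/\sqrt\delta\}$ and call Algorithm 2.

To describe the reshaping, define for $\theta\in[0,1]$

$$H(\theta)=n\nabla^2\mathcal L(y+\theta s/n),\qquad G(\theta)=p^\top\big(n^2\nabla\mathcal L(y+\theta s/n)-\nabla m(\theta s)\big).$$

One oracle call, which we call a *probe*, gives both values. The points involved lie in $K$ by convexity.

> **Algorithm 2: Reshaping the ellipsoid**
>
> 1. Set $b_i\leftarrow(1+s_i^2/16)\,b_i$ for all $i$.
> 2. Set $[\theta_-,\theta_+]=[0,1]$. For $j=1,2,\dots$, probe the midpoint $\theta$ and set $E=2^j(H(\theta)-H(\theta_-))$. If $p^\top Es\ge j^2\delta/12$, go to step 3. Otherwise keep a half of the interval on which the average slope of $G$ exceeds $\delta$.
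> 3. Let $k=\lceil d/N\rceil$. Repeat $jk$ times: compute $e$ as in Lemma 3 for the current $B$, and set $b_i\leftarrow b_i+\delta e_i^2/k$ for all $i$.
>
> Algorithm 1 *aborts* if it is about to make its $(N+1)$-st probe overall.

Each iteration solves one convex quadratic subproblem and one projection. A whole run computes at most $N+d$ eigenvectors.

**Theorem 1 (Convergence rate of Algorithm 1).**

(a) Algorithm 1 makes at most $5N$ oracle calls. Unless it aborts, its output satisfies $\mathcal L(w)-\mathcal L^*\le230\,\delta/N^2$.

(b) It does not abort if $\delta\ge5\cdot10^4\,\Lambda\sqrt{\min\{N,\ell\}}\,N^{-3/2}$.

(c) Given $\epsilon>0$, run it with $N=1,2,4,\dots$ and $\delta=\epsilon N^2/230$ until a run does not abort. The output has error at most $\epsilon$, and the total number of oracle calls is

$$O\Big(1+\min\Big\{(\Lambda/\epsilon)^{1/3},\ \ell^{1/7}(\Lambda/\epsilon)^{2/7}\Big\}\Big).$$

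Part (c) needs neither the norm nor $\Lambda$. We have not optimized the constants.

### 4.2 Non-convex objectives

Now let $\mathcal L\in C^2(\mathbb R^d)$ be bounded below by $\mathcal L^*$, and read Definition 1 with $K=\mathbb R^d$. Assume that the number $\Lambda>0$ is known; an upper bound can be used in its place. The next method solves only the ellipsoidal subproblem used in [1].

> **Algorithm 3: Non-convex ellipsoidal TR method**
>
> Set $w=w_0$, $B=I/d$ and $\Delta=\big(\epsilon/(12\Lambda\ell^{3/2})\big)^{1/2}$. Repeat:
>
> 1. Let $s$ minimize $\nabla\mathcal L(w)^\top s+\frac12s^\top\nabla^2\mathcal L(w)s$ subject to $\|s\|_B\le\Delta$.
> 2. If $\mathcal L(w+s)\le\mathcal L(w)-\epsilon\Delta/8$, set $w\leftarrow w+s$ and start the next iteration.
> 3. Look for $p$ with $\|p\|_B=\Delta$ such that $\nabla\mathcal L(w+s)^\top p>\epsilon\Delta$ or $p^\top\nabla^2\mathcal L(w+s)p<-\epsilon\Delta$. If there is none, return $\bar w=w+s$.
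> 4. Set $b_i\leftarrow(1+u_i)b_i$, where $u_i=(s_i^2+p_i^2)/\max_h(s_h^2+p_h^2)$.

**Theorem 2 (Convergence rate of Algorithm 3).** Algorithm 3 stops within

$$28\,\ell^{3/4}\sqrt\Lambda\,(\mathcal L(w_0)-\mathcal L^*)\,\epsilon^{-3/2}+d+1$$

iterations. Its output satisfies $\|\nabla\mathcal L(\bar w)\|_1\le\sqrt2\,\epsilon$ and $u^\top\nabla^2\mathcal L(\bar w)u\ge-7\ell^{3/4}\sqrt{\Lambda\epsilon}\,\|u\|_\infty^2$ for all $u$.

For the same gradient criterion, the spherical bound [3] has $\sqrt L\,d^{3/4}$ in place of $\ell^{3/4}\sqrt\Lambda$. Regularizing in a non-Euclidean norm [21] is another way to avoid this factor. The point of Theorem 2 is that ellipsoidal subproblems suffice.

## 5 Lower bounds

**Theorem 3 (The price of an unknown norm).** There are absolute constants $c,C>0$ such that, for all $T\ge1$ and $d\ge CT^5$, some polytope $K\subset\mathbb R^d$ of $\ell_\infty$ diameter at most $1$ has the following property. For every randomized method that makes $T$ oracle calls in $K$ and returns $\hat w\in K$, there is a convex $\mathcal L\in C^2(\mathbb R^d)$ with $\Lambda\le1$ and

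$$\mathbb E\,\mathcal L(\hat w)-\mathcal L^*\ge c\,\sqrt{\min\{T,\log d\}}\;T^{-7/2}.$$

Combining this with Theorem 1 for $N=\lfloor T/5\rfloor$ gives our main conclusion.

**Corollary 1 (Minimax rate).** For $T\ge5$ and $d\ge CT^5$,

$$\sup_K\ \inf_{\text{methods}}\ \sup_{\mathcal L:\ \Lambda\le1}\big(\mathbb E\,\mathcal L(\hat w)-\mathcal L^*\big)=\Theta\left(\frac{\sqrt{\min\{T,\log d\}}}{T^{7/2}}\right).$$

A method that is told the best norm attains $O(T^{-7/2})$ on every $K$ (Remark 1). The square root is therefore exactly the cost of not knowing the norm.

Finally, we compare ellipsoids with spheres. Call a deterministic method *rotation-equivariant* if applying an orthogonal map to all past points, gradients and Hessians applies the same map to its next point. With equivariant tie-breaking, this covers unconstrained spherical TR, cubic regularization and their accelerated versions. It also covers TR with the full-matrix Adagrad or RMSProp ellipsoid.

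**Proposition 1 (Spheres do not suffice).** For every $T\ge1$ there are $d=O(T^4)$ and a convex $\mathcal L$ on $\mathbb R^d$, with $\Lambda\le200$ and a minimizer in $[-\frac12,\frac12]^d$, on which every rotation-equivariant method started at $0$ has error at least $1/24$ after $T$ calls.

Such methods cannot use the coordinate axes. Algorithm 1, run on that cube, has error $O(\sqrt{\log T}\,T^{-7/2})$.

## 6 Conclusion

A Newton method can learn its trust region from its own rejected steps. For convex problems, this costs a factor $O((\log d)^{1/7})$ in oracle calls over the best ellipsoid, and no method does better on all feasible sets.

Three limitations remain. First, the polytope of Theorem 3 has empty interior, and the proof uses that smoothness is required only between feasible points. On the full cube we prove only $\Omega(T^{-7/2})$ (Remark 2), so the logarithm may be removable there. Second, our bounds count calls to an exact oracle and do not address sub-sampling or running time. Third, we prove nothing for or against the diagonal RMSProp ellipsoid of [1].

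# Appendix A: Proofs

## A.1 Notation

We write $t_+=\max\{t,0\}$. Two facts are used repeatedly. A nonnegative diagonal matrix $Z$ satisfies $\|u\|_Z^2\le\|u\|_\infty^2\operatorname{tr}Z$. If $E$ is symmetric and $\pm E\preceq Z$, then $|p^\top Es|\le\|p\|_Z\|s\|_Z$.

## A.2 Diagonal norms and the two rules

**Proof of Lemma 1.** Let $A$ attain $\Lambda$; the minimum exists by compactness. The $\pi/2$ theorem of Grothendieck and Nesterov [22] states that, for $A\succeq0$,

$$\max\{\operatorname{tr}(AX):X\succeq0,\ X_{ii}=1\ \forall i\}\le\frac\pi2\max_{u\in\{\pm1\}^d}u^\top Au.$$

By semidefinite duality, the left side is the least trace of a diagonal $D\succeq A$. Any matrix that dominates an admissible matrix is admissible. ∎

**Proof of Lemma 2.** We have $u\le\log_2(1+u)$ on $[0,1]$. Each $b_i$ grows from $\beta/d$ to at most $4\beta$, so $\sum_tu_{t,i}\le\log_2(4d)$. Multiply by $a_i$ and sum. ∎

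**Proof of Lemma 3.** Let $M=B^{-1/2}EB^{-1/2}$. Replacing $E$ by $-E$ if necessary, assume $Me=\mu e$. Write $e=e'+e''$, where $e'$ is the restriction of $e$ to $\{i:\mu b_i<2c_i\}$. Then

$$\frac\mu2\ge\sum_i\frac{c_i}{b_i}(e''_i)^2\ge(e-e')^\top M(e-e')=\mu-2\mu\|e'\|_2^2+e'^\top Me'\ge\mu-3\mu\|e'\|_2^2 .$$

Hence $\|e'\|_2^2\ge1/6$. ∎

## A.3 Convergence of Algorithm 1

### Proof sketch

Successful iterations are controlled by a potential that increases with $\operatorname{tr}B$, so the task is to bound the number of probes. By Lemma 2, few rejected steps have $D$-norm much above $\rho\approx\sqrt{\tau\ell/N}$. For the others, the bisection finds a matrix $E$ that is large relative to $B$ but bounded by a multiple of $\rho D$. Lemma 3 then moves $B$ towards a multiple of $\rho D$, which can happen only a limited number of times. The logarithm enters once, through $\rho$.

### Proof

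**Lemma 4 (Bisection).** In an unsuccessful iteration, with $B$ as at its start,

$$\|s\|_\infty,\|p\|_\infty\le1,\qquad\|s\|_B^2\le16\delta,\qquad\|p\|_B^2\le\delta,\qquad r^\top p>\delta .$$

If it is not interrupted, step 2 of Algorithm 2 stops after a finite number $j\ge1$ of probes, with

$$p^\top Es\ge j^2\delta/12\qquad\text{and}\qquad\pm E\preceq\|s\|_D\,D.\tag{2}$$

*Proof.* The norm bounds follow from $v,z,v'\in K$, the TR constraint and the definition of $p$. Moreover,

$$r^\top q>\delta+\tfrac12\|q\|_B^2\ge\max\{\delta,\sqrt\delta\,\|q\|_B\},$$

so $r^\top p>\delta$.

Thus $G(0)=0$ and $G(1)>\delta$, and a half with average slope above $\delta$ always exists. We have $G'(\theta)=p^\top(H(\theta)-H(0))s$ and $G'(0)=0$. If probe $j$ does not stop the loop, then

$$G'(\theta)-G'(\theta_-)=2^{-j}p^\top Es<j^22^{-j}\delta/12 .$$

Since $\sum_jj^22^{-j}=6$, every left endpoint satisfies $G'(\theta_-)\le\delta/2$. Every interval also contains a point where $G'>\delta$. As $G'$ is uniformly continuous, the intervals cannot shrink forever.

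The first part of (2) is the stopping rule. The second follows from admissibility of $D$, because the two points defining $E$ differ by $2^{-j}s/n$. ∎

**Lemma 5 (Successful iterations).** Let $w^*$ solve (1), and define

$$\Phi=W(\mathcal L(w)-\mathcal L^*)+\tfrac12\|w^*-v\|_B^2 .$$

A successful iteration increases $\Phi$ by at most $\delta-\frac12\|s\|_B^2$. If $\gamma=1$, it increases $W^{1/3}$ by at least $1/3$. If $\gamma<1$, then $\|s\|_B^2=16\delta$.

*Proof.* The multiplier $\lambda$ exists because $s=0$ satisfies the ellipsoidal constraint strictly. The last claim is complementary slackness. Since $s$ minimizes $m+\frac{1+\lambda}2\|\cdot\|_B^2$ over $K-v$, we have $(\gamma\nabla m(s)+Bs)^\top(v'-z)\ge0$. This inequality and the optimality condition for $v'$ give

$$\gamma\nabla m(s)^\top q\le\tfrac12\big(\|v'-v\|_B^2-\|q\|_B^2-\|s\|_B^2\big),$$

$$\gamma g^\top(v'-w^*)\le\tfrac12\big(\|w^*-v\|_B^2-\|w^*-v'\|_B^2-\|v'-v\|_B^2\big).$$

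Success and $\gamma\le1$ imply $\gamma r^\top q\le\delta+\frac12\|q\|_B^2$. Adding the three inequalities,

$$\gamma g^\top(z-w^*)\le\tfrac12\|w^*-v\|_B^2-\tfrac12\|w^*-v'\|_B^2+\delta-\tfrac12\|s\|_B^2 .\tag{3}$$

Let $x=y+s/n=(Ww+n^2z)/n^3$. By convexity and $W+n^2=n^3$,

$$n^3(\mathcal L(x)-\mathcal L^*)-W(\mathcal L(w)-\mathcal L^*)\le\nabla\mathcal L(x)^\top\big(W(x-w)+n^2(x-w^*)\big)=g^\top(z-w^*).$$

The updated values satisfy $W^+=(1-\gamma)W+\gamma n^3$ and $W^+w^+=(1-\gamma)Ww+\gamma n^3x$. Jensen's inequality therefore gives

$$W^+(\mathcal L(w^+)-\mathcal L^*)-W(\mathcal L(w)-\mathcal L^*)\le\gamma g^\top(z-w^*).$$

Together with (3), this bounds the change in $\Phi$. If $\gamma=1$, then $W^+=n^3$, while $W=n^3-n^2\le(n-\frac13)^3$. ∎

**Proof of Theorem 1(a).** Each iteration makes two calls besides its probes. A run that returns has $N$ successful and at most $N$ unsuccessful iterations. A run that aborts has at most $N-1$ and $N+1$, respectively. With at most $N$ probes, there are at most $5N$ calls.

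A completed reshaping with $j$ probes adds at most $(1+j)\delta\le2j\delta$ to $\operatorname{tr}B$. A run that returns thus ends with $\operatorname{tr}B\le3N\delta$.

Initially $\Phi\le\frac12\operatorname{tr}B$, and a reshaping increases $\Phi$ by at most half the added trace. Let $N'$ be the number of successful iterations with $\gamma<1$. By Lemma 5, at the end of the run

$$W(\mathcal L(w)-\mathcal L^*)+8\delta N'\le\tfrac32N\delta+N\delta .$$

Hence $N'\le5N/16<N/3$. Since $W$ never decreases, $W\ge(2N/9)^3$. The error is at most $\frac52\cdot\frac{729}8\,\delta/N^2\le230\,\delta/N^2$. ∎

**Proof of Theorem 1(b).** If $\tau=0$, then $r=0$ and every iteration succeeds. Let $\tau>0$ and suppose that the run aborts. For the sake of the argument, let the interrupted call to Algorithm 2 finish. The unsuccessful iterations then have steps $s_t$ and probe counts $j_t$ with $\sum_tj_t>N$. Set

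$$\rho^2=32\,\tau\min\{1,\ell/N\}.$$

Call such an iteration *long* if $\|s_t\|_D>j_t\rho$, and *short* otherwise.

*Long iterations.* If $\ell\ge N$, there are none, because $\|s_t\|_D^2\le\tau$. Suppose that $\ell<N$. Right after the last multiplicative update, $\operatorname{tr}B\le3N\delta+\delta\le4N\delta$. Lemma 2 gives $\sum_t\|s_t\|_D^2\le16\ell\tau$, so

$$\sum_{\text{long}}j_t\le\sum_{\text{long}}j_t^2\le\frac{16\ell\tau}{\rho^2}=\frac N2 .$$

*Short iterations.* The quantity

$$\Psi=\sum_i\min\{b_i,\,360\rho a_i\}$$

never decreases and lies in $[0,360\rho\tau]$. Consider any of the $jk$ spectral updates of a short iteration with $j$ probes. The trace has grown by at most $(j+1)\delta$ since the iteration began. For the current $B$, therefore, $\|s\|_B^2\le18j\delta$ and $\|p\|_B^2\le3j\delta$. By (2),

$$\mu=\|B^{-1/2}EB^{-1/2}\|_2\ge\frac{j^2\delta/12}{\sqrt{54}\,j\delta}\ge\frac j{90},\qquad\pm E\preceq j\rho D .$$

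By Lemma 3, the coordinates with $b_i<180\rho a_i$ carry at least $1/6$ of the weight $\sum_ie_i^2$. The update at most doubles each entry, since $\delta/k\le N\delta/d\le b_i$. These coordinates thus stay below $360\rho a_i$, and $\Psi$ gains at least $\delta/(6k)$.

The whole iteration adds at least $j\delta/6$ to $\Psi$. By Lemma 1 and the assumption on $\delta$,

$$\sum_{\text{short}}j_t\le\frac{2160\rho\tau}\delta\le\frac{4320\sqrt{32}\,\Lambda\sqrt{\min\{1,\ell/N\}}}{\delta}<\frac N2 .$$

The two bounds contradict $\sum_tj_t>N$. ∎

**Proof of Theorem 1(c).** The error bound is part (a). The condition in (b) holds as soon as $N^3\ge C_0\Lambda/\epsilon$ or $N^{7/2}\ge C_0\sqrt\ell\,\Lambda/\epsilon$, where $C_0=230\cdot5\cdot10^4$. All runs together make at most $10N$ calls, where $N$ is the last value tried. ∎

**Remark 1 (Known norm).** Suppose that $D$ is known and $\Lambda>0$. The slack in Lemma 1 lets us assume $D\succ0$. Start from $B=(N\delta/\tau)D$ with $\delta=16\Lambda N^{-3/2}$. A first rejection would give

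$$\delta<r^\top p\le\tfrac12\|s\|_D^2\|p\|_D\le8(\tau/N)^{3/2}\le\delta .$$

So no step is rejected, and the proof of part (a) gives error $O(\Lambda N^{-7/2})$.

## A.4 Proof of Theorem 2

Let $g$ and $H$ be the gradient and Hessian at $w$. By the optimality conditions of the TR subproblem [2], there is $\lambda\ge0$ with

$$g+Hs=-\lambda Bs,\qquad H+\lambda B\succeq0,\qquad\lambda(\Delta-\|s\|_B)=0 .$$

The model value at $s$ is therefore at most $-\lambda\Delta^2/2$.

Consider an iteration that reaches step 4, and let $\alpha^2=\|s\|_D^2+\|p\|_D^2$. We claim that $\alpha^3>\epsilon\Delta/2$. If $\lambda\Delta\ge\epsilon/2$, this follows from

$$-\epsilon\Delta/8<\mathcal L(w+s)-\mathcal L(w)\le-\epsilon\Delta/4+\alpha^3/6 .$$

If $\lambda\Delta<\epsilon/2$, it follows from the choice of $p$ and the Taylor bounds

$$\nabla\mathcal L(w+s)^\top p\le\lambda\Delta^2+\alpha^3/2,\qquad p^\top\nabla^2\mathcal L(w+s)p\ge-\lambda\Delta^2-\alpha^3 .$$

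Since $\|s\|_B^2+\|p\|_B^2\le2\Delta^2$, step 4 increases the trace by

$$\sum_ib_iu_i\le\frac{2\Delta^2}{\alpha^2}\sum_ia_iu_i\le2^{5/3}(\Delta^2/\epsilon)^{2/3}\sum_ia_iu_i .$$

If $\operatorname{tr}B\le2$ before an update, then $\operatorname{tr}B\le4$ after it. Lemma 2 then bounds the total increase so far by

$$2^{5/3}(\Delta^2/\epsilon)^{2/3}\ell\tau\le2^{7/3}/12^{2/3}<1 .$$

By induction, $\operatorname{tr}B\le2$ throughout.

Each update at least doubles $\det B$, which starts at $d^{-d}$ and never exceeds $(2/d)^d$. So there are at most $d$ updates. There are at most $8(\mathcal L(w_0)-\mathcal L^*)/(\epsilon\Delta)$ accepted steps, which gives the iteration bound.

At termination, $\|\nabla\mathcal L(\bar w)\|_{B^{-1}}\le\epsilon$ and $\nabla^2\mathcal L(\bar w)\succeq-(\epsilon/\Delta)B$. Both stated guarantees follow from $\operatorname{tr}B\le2$. ∎

## A.5 Proof of Theorem 3

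The idea is to build a function whose smoothness is certified by coordinates on which it does not depend. The oracle then reveals nothing directly about these coordinates. Set

$$J=\min\{T,\lfloor\tfrac1{10}\log_2d\rfloor\},\quad\Gamma=\lceil(T+1)/J\rceil,\quad N=\Gamma J,\quad M=\lceil128N^2\ln(4N^2)\rceil .$$

For large $C$ we have $J\ge1$, and $T+1\le N\le2T$.

**Step 1: one tree.** Take one coordinate $x_\nu$ for each sign string $\nu$ of length less than $J$. For $\omega\in\{\pm1\}^J$, let $\pi(\omega)$ have entry $\omega_k$ at $(\omega_1,\dots,\omega_{k-1})$ for $k=1,\dots,J$, and zeros elsewhere. Let $P$ be the convex hull of these points. Define the linear forms

$$\phi_k^\omega(x)=\omega_k\,x_{(\omega_1,\dots,\omega_{k-1})}\quad(1\le k\le J),\qquad\phi_0^\omega=\phi_{J+1}^\omega=0,$$

and $\psi_k^\omega=\phi_k^\omega-\phi_{k-1}^\omega$ for $1\le k\le J+1$.

At $x=\pi(\omega')$, the value $\phi_k^\omega(x)$ is $1$ while $\omega$ and $\omega'$ agree, $-1$ at their first disagreement, and $0$ afterwards. Hence $\sum_k|\psi_k^\omega|\le4$ at these points, and by convexity on all of $P$.

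For every $\omega$ and every $\sigma\in\{\pm1\}^{J+1}$, append to $x\in P$ the auxiliary coordinate

$$x_{\omega,\sigma}=\frac14\sum_{k=1}^{J+1}\sigma_k\psi_k^\omega(x)\in[-1,1].$$

This gives a polytope $P'$ with at most $3\cdot4^J$ coordinates. For $h\in P'-P'$ and every $\omega$, orthogonality of the signs gives

$$\sum_k\psi_k^\omega(h)^2=16\cdot2^{-(J+1)}\sum_\sigma h_{\omega,\sigma}^2 .\tag{4}$$

**Step 2: the instance.** Let $K'$ be the product of $\Gamma M$ copies of $P'$, indexed by $g\le\Gamma$ and $i\le M$. It has $O(T^44^J)=O(T^4d^{1/5})$ coordinates. This is at most $d$ for large $C$, and we pad with zeros.

Draw independent uniform strings $\omega^{g,i}\in\{\pm1\}^J$. For $j=(g-1)J+k$ with $1\le k\le J$, let

$$Y_j(x)=\frac1M\sum_{i=1}^M\phi_k^{\omega^{g,i}}(x^{g,i}).$$

Set $Y_0\equiv1$ and

$$f(x)=\frac16\sum_{j=1}^N\Big(Y_{j-1}(x)-Y_j(x)-\frac1{4N}\Big)_+^3 .$$

The function $f$ is convex and $C^2$. It vanishes at the point of $K'$ given by the $\pi(\omega^{g,i})$, where every $Y_j$ equals $1$. If $Y_N(x)\le1/4$, the $N$ brackets sum to at least $1/2$, so by Jensen's inequality

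$$f(x)\ge\frac1{48N^2}.\tag{5}$$

**Step 3: an admissible norm.** Let $c_j$ be the linear part of $Y_{j-1}-Y_j$. For $x,y\in K'$, $h=x-y$ and $u\in\mathbb R^d$,

$$u^\top(\nabla^2f(x)-\nabla^2f(y))u\le\max_j|c_j(h)|\cdot\sum_jc_j(u)^2 .$$

Each $Y_j$ with $j\ge1$ is a signed average of $M$ coordinates. Thus

$$\sum_jc_j(u)^2\le4\sum_{j\ge1}Y_j(u)^2\le\|u\|_V^2$$

for a diagonal $V$ of trace $4N$.

Each $-c_j$ is one of the averages $\frac1M\sum_i\psi_k^{\omega^{g,i}}$, or the sum of two of them when $j-1$ and $j$ belong to different groups $g$. By Jensen's inequality and (4),

$$\max_jc_j(h)^2\le\frac2M\sum_{g,i,k}\psi_k^{\omega^{g,i}}(h^{g,i})^2=\|h\|_Z^2$$

for a diagonal $Z$ of trace $32\Gamma=32N/J$, supported on auxiliary coordinates.

Let $A=J^{2/3}Z+J^{-1/3}V$. Then $\|h\|_Z\|u\|_V^2\le\|h\|_A\|u\|_A^2$, so $A$ is admissible for $f$ on $K'$. Its trace is $36NJ^{-1/3}$. On $K=K'/2$, the function $w\mapsto f(2w)$ has the admissible matrix $4A$, and so

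$$\Lambda\le1728\,N^{3/2}/\sqrt J .\tag{6}$$

**Step 4: each call reveals one link.** We work on $K'$ and fix the random seed of the method. For $j=(g-1)J+k$, let $\xi_j=(\omega_k^{g,i})_{i\le M}$. The sum $f_t$ of the first $t$ terms of $f$ depends only on $\xi_1,\dots,\xi_t$.

Run the method with call $t$ answered by $f_t$. Let $x_1,\dots,x_T$ be its queries and $x_{T+1}$ its output. Then $x_t$ depends only on $\xi_1,\dots,\xi_{t-1}$.

For $j\ge t$, condition on $\xi_1,\dots,\xi_{j-1}$. The value $Y_j(x_t)$ is then an average of $M$ independent centered variables in $[-1,1]$. Hoeffding's inequality gives

$$\Pr\big(|Y_j(x_t)|\ge\tfrac1{8N}\big)\le2e^{-M/(128N^2)}\le\frac1{2N^2}.$$

With probability at least $1/2$, therefore, $|Y_j(x_t)|<1/(8N)$ for all $t\le T+1$ and $t\le j\le N$.

On this event, the terms of $f$ with $j>t$ vanish near $x_t$. By induction on $t$, the run coincides with the run on $f$. Moreover, (5) applies to the output, because $N\ge T+1$.

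The expected error on $f$ is thus at least $1/(96N^2)$. Averaging over the seed, the same bound holds for some fixed choice of the strings. Dividing $f(2\,\cdot)$ by the right side of (6) gives an instance with $\Lambda\le1$ and expected error $\Omega(\sqrt J\,N^{-7/2})$. ∎

**Remark 2 (The full cube).** Take $J=1$ and omit the auxiliary coordinates. Then $K'$ is a cube, and $V$ itself is admissible. The same proof gives $\Omega(T^{-7/2})$ on the full cube.

## A.6 Proof of Proposition 1

Let $N=T+1$ and $d=N^4+N$. With $\mathbf e_j$ the standard basis of $\mathbb R^N$, the vectors

$$o_j=\big(N^{-5/2}\mathbf 1_{N^4},\ \mathbf e_j-\mathbf 1_N/N\big),\qquad j=1,\dots,N,$$

are orthonormal. Let $y_j(w)=2N^{-3/2}o_j^\top w$ and

$$\mathcal L(w)=\frac16|1-y_1|^3+\frac{N^2}6\sum_{j=2}^N|y_j-y_{j-1}|^3 .$$

At $w^*=(\frac12\mathbf 1_{N^4},0)$ every $y_j$ equals $1$, so $\mathcal L^*=0$. The quadratic form

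$$\|u\|_A^2=y_1(u)^2+N^{4/3}\sum_{j\ge2}(y_j(u)-y_{j-1}(u))^2$$

is admissible, because $|t|^3/6$ has a $1$-Lipschitz second derivative. For $\|u\|_\infty\le1$ we have $|y_1(u)|\le4$ and $|y_j(u)-y_{j-1}(u)|\le4N^{-3/2}$. Hence $\Lambda\le32^{3/2}<200$.

Let $S_t=\operatorname{span}(o_1,\dots,o_t)$, with $S_0=\{0\}$. At a point of $S_{t-1}$, the gradient lies in $S_t$ and the Hessian has range in $S_t$. Suppose that the first $t$ queries lie in $S_{t-1}$. The reflection that fixes $S_t$ and negates its orthogonal complement leaves the history unchanged. By equivariance, the next point lies in $S_t$.

The output after $T$ calls therefore has $y_N=0$. By Jensen's inequality,

$$\mathcal L\ge\tfrac16\big(|1-y_1|^3+|y_1|^3\big)\ge\tfrac1{24}.\qquad∎$$
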